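# On perfect fits of random data by the maximum of k affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting $n$ labelled points of $\mathbb R^{m-1}$ by the maximum of $k$ affine functions is a nonconvex least-squares problem with $km$ parameters. For $k=2$ it is the Hinge Fitting problem of Queiroz, Humes and Júdice (Comput. Oper. Res. 31 (2004) 101). The sample size at which its global minimum ceases to be zero is determined here to first order, for every fixed $k$ and $m\to\infty$. The coordinates of the points are assumed to be i.i.d. and subgaussian, with a bounded density.

If $n\le(1-\varepsilon)km$, then with high probability every vector of labels is fitted without error. If $n\ge(1+\varepsilon)km$, then independent labels with uniformly bounded densities leave an error at least proportional to $n$. The same threshold holds for sums of $k-1$ hinge functions and for networks with one hidden layer of $k$ ReLU units. The perfect fits come from a geometric theorem: below the threshold, the points can be partitioned into $k$ faces of their convex hull.

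**Scope and purpose**

Global optimization sometimes finds a perfect piecewise linear fit where local methods stop at a large error. This work shows when such a fit exists for random points in high dimension. Counting parameters gives the correct threshold for any fixed number of pieces, in spite of the inequalities that the pieces must satisfy. The proof establishes existence and does not give a fast algorithm.

*MSC:* 62J02; 52A22; 60D05; 90C26

*Keywords:* Hinge functions; Max-affine regression; Interpolation threshold; Random polytopes

## 1. Introduction

A hinge function is the maximum or the minimum of two affine functions. Breiman [1] proposed sums of hinges as a model for nonlinear regression, together with a local fitting method that was later modified in [2]. Queiroz, Humes and Júdice [3] gave an enumerative method for the globally best convex hinge, and pointed out that it extends to the maximum of $k$ affine functions. The latter model has since been studied as convex piecewise linear fitting [4] and as max-affine regression [5].

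The experiments of [3] show a phenomenon that calls for an explanation. In six of ten randomly generated problems the global minimum is exactly zero, although the local method stops at a positive value. These are precisely the six problems with $n\le 2m$. A perfect fit by $k$ pieces must satisfy $n$ equations and $(k-1)n$ inequalities in $km$ unknowns. The equations rule out generic labels when $n>km$, and the inequalities might be expected to lower this bound by a constant factor. It is proved here that they do not, for any fixed $k$, when the points have i.i.d. subgaussian coordinates with a bounded density and the dimension tends to infinity.

For neural networks this is the question of memory capacity, which goes back to Baum [6]. For real labels and points in general position in $\mathbb R^d$, it is shown in [7] that $4\lceil n/d\rceil$ ReLU units suffice, and in [8] that $2\lceil n/(d+1)\rceil$ do. A similar bound for generic points and many activations is given in [9]. These results need no randomness, but they stay a factor of at least two from the parameter count.

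For the maximum of affine functions the question is tied to the faces of random polytopes. By the work of Donoho and Tanner [10], a prescribed set of Gaussian points typically spans a face only if its size is below a certain fraction of $d$. This fraction behaves as $1/(2\log(n/d))$ for large $n/d$. A partition into faces with nearly $d$ points each must therefore depend on the data. Leroux and Rademacher [11] showed that the expected number of partitions of $2d$ Gaussian points into two facets is $C^{d+o(d)}$, with $C\approx1.7696$. An expectation does not imply that such partitions usually exist, and their calculation concerns two facets.

The approach taken here is to plant $k$ faces and to show that this hardly changes the distribution of the data. Planting is a standard device for random constraint problems [12], and second moments over orthonormal frames were used for projections of Gaussian data in [13]. A direct second moment calculation would require an inequality for every $k\times k$ overlap matrix between two solutions. Two steps remove this difficulty:

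1. The planted configuration is chosen to solve an extremal problem for the density of a Gaussian maximum. Its optimality gives the required inequality, with the sharp exponent, for the overlap matrices that commute with all permutations.
2. No other overlaps need to be considered. After a small perturbation the overlap concentrates around its mean, and the mean has this symmetry. The concentration argument adapts a known technique from Bayesian inference [14].

Talagrand's transport inequality [15] and Lindeberg's replacement method, used as in [16,17], then give an approximate solution for the original data. Farkas' lemma turns it into an exact one.

Section 2 states the results and reduces them to a theorem on partitions. Section 3 solves the extremal problem, and Section 4 analyzes the planted model. Section 5 completes the proof, and Section 6 lists some open questions.

## 2. The fitting problem with k pieces

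Let $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be the data. As in [3], put $m=d+1$ and $A_i=(a_i^t,1)$. The problem under study is

$$
\text{(MF)}\qquad \min_{x^1,\dots,x^k\in\mathbb R^m}\ \sum_{i=1}^n\Big(\max_{1\le j\le k}A_ix^j-b_i\Big)^2 .
$$

Three classes of functions are treated together:

- $\mathcal F_1$, the maxima of $k$ affine functions, as in (MF);
- $\mathcal F_2$, the sums of $k-1$ hinge functions;
- $\mathcal F_3$, the networks $c_0+\sum_{j=1}^k c_j\max\{0,\ell_j(a)\}$, with $\ell_j$ affine.

Let $M$ be the $n\times d$ matrix with rows $a_i^t$. The assumption on the points is the following.

**(R)** The entries of $M$ are independent copies of a fixed subgaussian random variable with mean zero, variance one and a bounded density.

The conclusions are invariant under invertible affine maps. They therefore cover any nondegenerate Gaussian distribution, as well as the uniform distribution on a box.

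Throughout, $k\ge2$ and $\varepsilon\in(0,1)$ are fixed, and "with high probability" means with probability tending to one as $d\to\infty$. The symbol $\|\cdot\|$ denotes the euclidean or the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbf 1$ a vector of ones. The letter $c$ stands for positive constants that do not depend on $n$ or $d$. Standard bounds for nets are taken from [19], as is the fact that, under (R) and for $n\le kd$, one has $\|M\|\le c\sqrt d$ with high probability and $\mathbb E\|M\|^4\le cd^2$.

### 2.1. Facial partitions

**Definition 1.** A partition $(P_1,\dots,P_k)$ of $\{1,\dots,n\}$, with empty parts allowed, is called *facial* if there are affine functions $\ell_1,\dots,\ell_k$ such that

$$
\ell_j(a_i)=0\quad(i\in P_j),\qquad \ell_j(a_i)<0\quad(i\notin P_j).
$$

Each part thus consists of the points on one face of $\operatorname{conv}\{a_1,\dots,a_n\}$. For points in general position and $n>d$, a proper face contains at most $d$ of them, so $k$ proper faces cover at most $kd$. The main result says that this bound is asymptotically attained.

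**Theorem 2.** *Assume* (R) *and let $n\le(1-\varepsilon)km$. With high probability there is a facial partition into $k$ parts, each with at most $d$ elements.*

The proof occupies Sections 3–5.

### 2.2. The interpolation threshold

**Theorem 3.** *Let $\mathcal F$ be any of the classes $\mathcal F_1,\mathcal F_2,\mathcal F_3$.*

(i) *Assume* (R) *and let $n\le(1-\varepsilon)km$. With high probability, for every $b\in\mathbb R^n$ there is an $f\in\mathcal F$ with $f(a_i)=b_i$ for all $i$.*

(ii) *Let the points be arbitrary and fixed, and let the $b_i$ be independent with densities bounded by $K$. There is a $c=c(k,\varepsilon,K)>0$ such that, for $n\ge(1+\varepsilon)km$ and $m$ large,*

$$
\mathbb P\Big(\inf_{f\in\mathcal F}\sum_{i=1}^n(f(a_i)-b_i)^2\ge cn\Big)\ge1-e^{-n}.
$$

The proof uses a theorem of Rudelson and Vershynin [18]. If $X$ has independent coordinates with densities bounded by $K$, and $\Pi$ is an orthogonal projection of rank $r$, then $\Pi X$ has a density bounded by $(cK)^r$ on the range of $\Pi$, with $c$ absolute. In particular, for all $y$ and all $s>0$,

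$$
\mathbb P\big(\|\Pi(X-y)\|\le s\big)\le\big(cKs/\sqrt r\big)^r. \tag{1}
$$

**Proof of Theorem 3.** (i) Take the partition of Theorem 2. Almost surely each part is affinely independent, so there is an affine $q_j$ that interpolates $b$ on $P_j$. For large $T$, the function $u_j=q_j+T\ell_j$ equals $b_i$ at $a_i$ when $i\in P_j$, and is smaller than $b_i$ otherwise. Hence $\max_ju_j$ is a perfect fit.

The same construction shows that any prescribed positive values on $P_j$ are taken by one unit $\max\{0,\ell\}$ that vanishes at all the other points. For $\mathcal F_3$, choose $c_0<\min_ib_i$ and apply this to the values $b_i-c_0$ on each part. For $\mathcal F_2$, apply it to $b_i-u_k(a_i)$ on $P_1,\dots,P_{k-1}$, and add $u_k$ to one of the resulting $k-1$ hinges.

(ii) Once the active affine pieces at every point are specified, the vector $(f(a_i))_i$ belongs to a fixed subspace of dimension at most $km+1$. There are at most $2^{kn}$ specifications. For large $m$, each of these subspaces has codimension at least $r=\lceil\varepsilon n/3\rceil$. Apply (1) with $s=\sqrt{cn}$ to an $r$-dimensional subspace of each orthogonal complement. If the constant in $s$ is small enough, the probabilities add up to at most $e^{-n}$. □

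**Remark 4.** If (R) holds and $n/m$ tends to a noninteger $\alpha>1$, then with high probability the least number of affine pieces that suffices for all label vectors is exactly $\lceil\alpha\rceil$. General position alone would not be enough, since a convex function cannot fit a large label at a point inside the convex hull of the others.

## 3. An extremal problem for Gaussian maxima

Let $\partial O=\{x\in\mathbb R^k\mid\max_jx_j=0\}$ be the boundary of the negative orthant, with its $(k-1)$-dimensional measure. Let $\varphi_\Gamma$ be the density of $N(0,\Gamma)$. For $\Gamma$ positive definite and $\nu\in\mathbb R^k$, define

$$
p(\Gamma,\nu)=\int_{\partial O}\varphi_\Gamma(x-\nu)\,dx .
$$

This is the value at zero of the continuous density of $\max_jZ_j$, where $Z\sim N(\nu,\Gamma)$.

The matrices that commute with all permutation matrices are the linear combinations of $I$ and $\mathbf 1\mathbf 1^t$, and they form a commutative algebra. Let $\mathcal S$ be the set of its positive definite elements.

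### 3.1. The optimal means

**Lemma 5.** *For each $\Gamma\in\mathcal S$, the function $p(\Gamma,\cdot)$ attains its maximum at a multiple of $\mathbf 1$.*

**Proof.** By scaling, assume that $\Gamma$ has unit diagonal and off-diagonal entries $\rho$. With $\varphi$ the standard normal density,

$$
p(\Gamma,\nu)=\sum_{j=1}^k\varphi(\nu_j)\,\mathbb P(Z_l\le0\text{ for all }l\ne j\mid Z_j=0). \tag{2}
$$

This expression extends continuously to $[-\infty,\infty]^k$. It vanishes if some $\nu_j=+\infty$ or if all $\nu_j=-\infty$. Hence it has a maximizer $\nu\in[-\infty,\infty)^k$ with at least one finite coordinate. Suppose that the coordinates are not all equal, say $\nu_1>\nu_2$.

Write $Z=\nu+X$ and put

$$
U=\frac{X_1+X_2}2,\qquad V=\frac{X_1-X_2}2,\qquad N=\max_{l\ge3}Z_l,\qquad D=\max\{\nu_1+V,\ \nu_2-V\}.
$$

The variable $V$ is independent of $(U,N)$, and $\max_jZ_j=\max\{U+D,N\}$. Therefore

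$$
p(\Gamma,\nu)=\mathbb E\,G(D),
$$

where $G(s)$ is the density at zero of $\max\{U+s,N\}$. The case $N\equiv-\infty$ is allowed, and the function $H$ below is then identically one.

*Step 1: there is an $s^*$ such that $G$ is strictly increasing up to $s^*$ and strictly decreasing afterwards.*

Suppose first that $\rho\le0$. Let $f$ and $v$ be the density and variance of $U$, and let $\alpha=\rho/v\le0$. Then $N=\alpha U+N'$, with $N'$ independent of $U$. The distribution function $H$ of $N'$ is smooth and positive. It is also log-concave, because marginals of log-concave functions are log-concave [20]. One has

$$
G(s)=f(s)H(\alpha s)+\int_{-\infty}^{-s}f(u)H'(-\alpha u)\,du,
$$

and hence

$$
G'(s)=-f(s)H(\alpha s)\Big[\frac sv+(1-\alpha)\frac{H'}{H}(\alpha s)\Big].
$$

Since $H'/H$ is nonincreasing and $\alpha\le0$, the bracket increases strictly from $-\infty$ to $+\infty$.

Suppose now that $\rho>0$. Then $U=X_0+U'$ and $N=X_0+N'$, where $X_0\sim N(0,\rho)$, $U'$ and $N'$ are independent. Let $f$ now be the density of $X_0$, let $v$ be the variance of $U'$, and let $H$ be the distribution function of $N'$. Then $G(s)=\mathbb Ef(\max\{U'+s,N'\})$, so that

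$$
G'(s)=\frac{e^{-s^2/(2v)}}{\sqrt{2\pi v}}\int f'(x)H(x)\,e^{-x^2/(2v)}e^{sx/v}\,dx .
$$

Since $xf'(x)<0$ for $x\neq0$, the integral decreases strictly from $+\infty$ to $-\infty$. This completes Step 1.

*Step 2: equalizing $\nu_1$ and $\nu_2$ increases $p$.*

The variables $D$ and $|V|$ are compared in the dispersive order [21]. Let $J(u)$ be the density of $V$ at its $u$-quantile, with $J(0)=J(1)=0$. This function is strictly concave, and $J(u)=J(1-u)$.

If $x$ is the $u$-quantile of $D$, then the numbers $u_j=\mathbb P(V>x-\nu_j)$ satisfy $u_1+u_2=1-u$ and $u_1\ne u_2$. The density of $D$ at $x$ is

$$
J(u_1)+J(u_2)<2J\big((1-u)/2\big),
$$

and the right side is the density of $|V|$ at its $u$-quantile. The quantile functions thus satisfy $0<q_{|V|}'<q_D'$ on $(0,1)$.

If $s^*=q_D(u^*)$ for some $u^*\in(0,1)$, let $y=s^*-q_{|V|}(u^*)$. Otherwise $s^*\le q_D(0+)$, and one takes $y=q_D(0+)$. In both cases $y+q_{|V|}(u)$ lies strictly between $s^*$ and $q_D(u)$ for almost every $u$. Step 1 gives

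$$
\mathbb E\,G(y+|V|)>\mathbb E\,G(D).
$$

The left side is the value of $p$ after $\nu_1$ and $\nu_2$ have both been replaced by $y$. This contradicts the choice of $\nu$. □

### 3.2. The optimal covariance

**Proposition 6.** *There are a matrix $R\in\mathcal S$ with unit diagonal and a number $\tau$ such that, with $p_0=p(R,-\tau\mathbf 1)$,*

$$
p(\Gamma,\nu)\le p_0\Big(\frac{\det R}{\det\Gamma}\Big)^{1/(2k)}\qquad\text{for all }\Gamma\in\mathcal S,\ \nu\in\mathbb R^k. \tag{3}
$$

**Proof.** The function $p(\Gamma,\nu)(\det\Gamma)^{1/(2k)}$ is unchanged when $(\Gamma,\nu)$ is replaced by $(s^2\Gamma,s\nu)$ with $s>0$. By Lemma 5, it suffices to maximize it over $\nu=-\tau\mathbf 1$ and over matrices with unit diagonal and off-diagonal entries $\rho\in(-1/(k-1),1)$.

On this set the function is continuous and positive. By (2) it is at most $k\varphi(\tau)(\det\Gamma)^{1/(2k)}$, which tends to zero when $|\tau|\to\infty$ or when $\rho$ approaches an endpoint. The maximum is therefore attained. □

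For $k=2$ this maximization is the one behind the constant $1.7696$ of [11]. The values of $R$ and $\tau$ are not needed below. What matters is the exponent $1/(2k)$, which produces the threshold $n=kd$.

## 4. A planted model

In this section $n\le(1-\varepsilon)kd$. Define

$$
g(\xi)=\max_j\,(R^{1/2}\xi)_j-\tau,\qquad \xi\in\mathbb R^k.
$$

The rows of $R^{1/2}$ are unit vectors, so $g$ is 1-Lipschitz. Let $\mathcal W$ be the set of $d\times k$ matrices with orthonormal columns, with its uniform probability measure. The aim is to find $W\in\mathcal W$ for which the numbers $g(W^ta_i)$ are small in mean square.

### 4.1. Construction of the model

Let $x$ be a random point of $\partial O$ with density $\varphi_R(x+\tau\mathbf 1)/p_0$, and let $\xi=R^{-1/2}(x+\tau\mathbf 1)$. Then $g(\xi)=0$. Fix $\theta\in(0,1)$ and put

$$
z=\theta\xi+\sqrt{1-\theta^2}\,\xi',
$$

where $\xi'$ is an independent standard Gaussian vector. The Gaussian kernel satisfies

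$$
\frac{\varphi_{(1-\theta^2)I}(z-\theta\xi)}{\varphi_I(z)}=\frac{\varphi_{(1-\theta^2)I}(\xi-\theta z)}{\varphi_I(\xi)}.
$$

It follows that the density of $z$ with respect to $N(0,I)$ is

$$
\psi(z)=p\big((1-\theta^2)R,\ \theta R^{1/2}z-\tau\mathbf 1\big)/p_0. \tag{4}
$$

This function is invariant under permutations of the coordinates. Moreover,

$$
c^{-1}e^{-c\|z\|^2}\le\psi(z)\le c, \tag{5}
$$

where the lower bound comes from integrating over a bounded part of $\partial O$.

In the *planted model*, $W$ is uniform on $\mathcal W$. Given $W$, the points are independent with density $\psi(W^ta)$ with respect to $N(0,I_d)$. Equivalently, $a_i=Wz_i+(I-WW^t)a_i'$, with independent copies $z_i$ of $z$ and independent standard Gaussian vectors $a_i'$. The density of $M$ with respect to the standard Gaussian law is

$$
L(M)=\int_{\mathcal W}\prod_{i=1}^n\psi(W'^ta_i)\,dW'.
$$

For the rest of this section, $\mathbb P$ and $\mathbb E$ refer to the planted model.

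### 4.2. Symmetry of the overlap

For a $k\times k$ matrix $S$, introduce the auxiliary observation

$$
Y=\sqrt d\,WS+\Xi,
$$

where $\Xi$ is an independent standard Gaussian $d\times k$ matrix. For $W'\in\mathcal W$, call $C=W^tW'$ its *overlap* with $W$. A dot denotes the entrywise inner product of matrices. Define

$$
h_S(W')=d^{-1/2}(W'S)\cdot Y=\operatorname{tr}(S^tC^tS)+d^{-1/2}(W'S)\cdot\Xi,
$$

$$
F(S)=\frac1d\log\int_{\mathcal W}e^{d\,h_S(W')}\prod_{i=1}^n\psi(W'^ta_i)\,dW'.
$$

Since $\|W'S\|_F$ does not depend on $W'$, the normalized integrand is the conditional density of $W$ given $(M,Y)$. Let $\langle\cdot\rangle$ denote the average under this density, and let $W'$ be a sample from it. Then $(W',M,Y)$ and $(W,M,Y)$ have the same law. Note also that $F(0)=d^{-1}\log L(M)$.

**Lemma 7.** *Uniformly for $\|S\|\le2$, one has $\operatorname{Var}F(S)\le c/d$.*

**Proof.** By rotation invariance, the conditional law of $F(S)$ given $W$ does not depend on $W$. Fix $W$, so that $a_1,\dots,a_n,\Xi$ are independent. By the Efron–Stein inequality [22], the variance of $dF(S)$ is at most the sum of its expected conditional variances in these $n+1$ variables.

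As a function of $\Xi$, $dF(S)$ is Lipschitz with constant $\sqrt d\,\|S\|_F$. The corresponding term is at most $cd$, by the Gaussian Poincaré inequality [22].

Deleting the factor $\psi(W'^ta_i)$ changes $dF(S)$ by $\log\langle\psi(W'^ta_i)\rangle_i$, where $\langle\cdot\rangle_i$ is the average formed without that factor. By (5) and Jensen's inequality,

$$
\big|\log\langle\psi(W'^ta_i)\rangle_i\big|\le c+c\,\big\langle\|W'^ta_i\|^2\big\rangle_i .
$$

The point $a_i$ is independent of $\langle\cdot\rangle_i$ and has a bounded density with respect to $N(0,I_d)$. The right side therefore has a bounded second moment, and each point contributes at most $c$. □

**Lemma 8.** *Fix $\delta_0\in(0,1/2]$ and a positive integer $N$. For each $d$ there are a number $\delta\in[\delta_0,2\delta_0]$ and a nonrandom matrix $Q$ in the span of $I$ and $\mathbf 1\mathbf 1^t$, with $0\preceq Q\preceq I$, such that, for $S=\delta I$, with high probability*

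$$
\max_{j,l}|C_{jl}-Q_{jl}|\le(k+3)/N. \tag{6}
$$

**Proof.** Let

$$
Q(S)=\mathbb E\langle C\rangle=\mathbb E\big[\overline W^{\,t}\,\overline W\big],\qquad\overline W=\mathbb E[W\mid M,Y].
$$

Then $0\preceq Q(S)\preceq I$. Three further properties are needed.

First, $Q(\delta I)$ commutes with every permutation matrix $\Pi$. Indeed, for $S=\delta I$ the map $(W,M,Y)\mapsto(W\Pi,M,Y\Pi)$ preserves the joint law.

Second, if $S_2$ is invertible and $S_1S_1^t\preceq S_2S_2^t$, then $Q(S_1)\preceq Q(S_2)$. To see this, write $S_1=S_2B$ with $\|B\|\le1$. The observation for $S_1$ can be generated from the one for $S_2$ as $Y_2B+\Xi'(I-B^tB)^{1/2}$, with fresh Gaussian noise $\Xi'$. The claim follows from the conditional Jensen inequality.

Third, differentiation in $S$, with $W$ and $\Xi$ held fixed, gives

$$
\nabla h_S=(C+C^t)S+d^{-1/2}W'^t\Xi=CS+d^{-1/2}W'^tY. \tag{7}
$$

The last term has the law of $d^{-1/2}W^tY=S+d^{-1/2}W^t\Xi$. It has mean $S$, and its distance from $S$ tends to zero in probability. In particular,

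$$
\nabla\,\mathbb EF(S)=(Q(S)+I)S. \tag{8}
$$

Put $\eta=\delta_0/(2N)$ and divide $[\delta_0,2\delta_0]$ into $N$ intervals of length $2\eta$. The nondecreasing function $s\mapsto\operatorname{tr}Q(sI)$ increases by at most $k/N$ on one of them. Let $\delta$ be the midpoint of that interval and let $Q=Q(\delta I)$.

If $\|S-\delta I\|\le\eta$, then both $Q(S)$ and $Q$ lie between $Q((\delta-\eta)I)$ and $Q((\delta+\eta)I)$. Hence $\|Q(S)-Q\|\le k/N$, and (8) yields

$$
\|\nabla\,\mathbb EF(S)-\delta(Q+I)\|\le2\eta+\delta k/N\le\delta(k+1)/N. \tag{9}
$$

Let $T$ be one of the $2k^2$ matrices with a single nonzero entry, equal to $\pm1$. Since $h_S$ is quadratic in $S$ and $\|C\|\le1$,

$$
h_{\delta I+\eta T}\ge h_{\delta I}+\eta\,T\cdot\nabla h_{\delta I}-\eta^2 .
$$

Take averages at $S=\delta I$. By Lemma 7 and (9), with high probability,

$$
\begin{aligned}
\frac1d\log\big\langle e^{d\eta\,T\cdot\nabla h_{\delta I}}\big\rangle
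&\le F(\delta I+\eta T)-F(\delta I)+\eta^2\\
&\le\eta\Big[\delta\,T\cdot(Q+I)+\frac{\delta(k+1)}N+2\eta\Big].
\end{aligned}
$$

On this event, Markov's inequality shows that

$$
T\cdot\nabla h_{\delta I}\le\delta\,T\cdot(Q+I)+\frac{\delta(k+1)}N+3\eta
$$

outside a set of $W'$ of conditional probability at most $e^{-d\eta^2}$. By (7), $\nabla h_{\delta I}-\delta(C+I)$ tends to zero in probability. Since $3\eta/\delta\le3/(2N)$, one obtains $T\cdot(C-Q)\le(k+3)/N$ with high probability. Taking all choices of $T$ proves (6). □

### 4.3. The entropy bound

The quantity $\mathbb E\log L(M)$ is the relative entropy of the planted law of $M$ with respect to the standard Gaussian law.

**Proposition 9.** *If $n\le(1-\varepsilon)kd$, then $\mathbb E\log L(M)=o(d)$ for every fixed $\theta\in(0,1)$.*

**Proof.** Fix $\omega>0$ and $\delta_0\in(0,1/2]$. Apply Lemma 8 with an integer $N$ to be chosen below. Let $\mathcal N$ be the set of $W'$ that satisfy (6), and let $L_{\mathcal N}$ be the integral defining $L(M)$, restricted to $\mathcal N$.

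With high probability $\mathcal N$ has mass at least $1/2$ under $\langle\cdot\rangle$, and $\|\Xi\|_F\le2\sqrt{kd}$. The latter bound implies $|h_{\delta I}(W')|\le3k\delta\le6k\delta_0$ for all $W'$. Thus, with high probability,

$$
L(M)\le2e^{12k\delta_0d}\,L_{\mathcal N}. \tag{10}
$$

To bound $\mathbb EL_{\mathcal N}$, fix $W$ and $W'\in\mathcal N$. Given $z_i$, the vector $W'^ta_i$ is Gaussian with mean $C^tz_i$ and covariance $I-C^tC$. By (4) and Gaussian convolution,

$$
\mathbb E[\psi(W'^ta_i)\mid W,z_i]=p(\Gamma,\nu_i)/p_0,\qquad\Gamma=R^{1/2}(I-\theta^2C^tC)R^{1/2},
$$

where $\nu_i=\theta R^{1/2}C^tz_i-\tau\mathbf 1$.

The matrix $\Gamma_0=R^{1/2}(I-\theta^2Q^2)R^{1/2}$ belongs to $\mathcal S$, and $\Gamma_0\succeq(1-\theta^2)R$. Choose $N$, depending only on $k$, $\theta$ and $\omega$, so large that (6) implies

$$
(1+\omega)^{-1}\Gamma_0\preceq\Gamma\preceq\Gamma_1:=(1+\omega)\Gamma_0 .
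$$

Then $\varphi_\Gamma\le(1+\omega)^k\varphi_{\Gamma_1}$ everywhere. Applying (3) to $\Gamma_1$ gives

$$
\frac{p(\Gamma,\nu_i)}{p_0}\le(1+\omega)^k\Big(\frac{\det R}{\det\Gamma}\Big)^{1/(2k)}\le e^{k\omega}\det(I-C^tC)^{-1/(2k)}.
$$

The points are independent given $W$, and therefore

$$
\mathbb E[L_{\mathcal N}\mid W]\le e^{k\omega n}\int_{\mathcal W}\det(I-C^tC)^{-n/(2k)}\,dW'. \tag{11}
$$

For uniform $W'$, the overlap $C$ is distributed as a $k\times k$ corner of a uniform $d\times d$ orthogonal matrix. For $d\ge2k$ its density on $\{\|C\|<1\}$ is proportional to $\det(I-C^tC)^{(d-2k-1)/2}$ [23, Chapter 7]. Integration over $\{\|C\|_F\le d^{-1/2}\}$ shows that the normalizing integral is at least $cd^{-k^2/2}$.

For large $d$ one has $n/k\le d-2k-1$. The combined exponent of the determinant is then nonnegative, and the integral in (11) is $O(d^{k^2/2})$.

By Markov's inequality and (10), with high probability,

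$$
F(0)\le12k\delta_0+k^2\omega+o(1).
$$

By Lemma 7 the same bound holds for $\mathbb EF(0)$. The numbers $\delta_0$ and $\omega$ are arbitrary, and relative entropy is nonnegative, so $\mathbb EF(0)\to0$. □

## 5. From the planted model to the given points

### 5.1. Approximate solutions

**Proposition 10.** *Assume* (R) *and let $n\le(1-\varepsilon)kd$. Then*

$$
\mathbb E\min_{W\in\mathcal W}\sum_{i=1}^ng(W^ta_i)^2=o(d).
$$

**Proof.** Fix $\beta\in(0,1)$, and choose $\theta$ so close to one that $\mathbb E\|z-\xi\|^2\le\beta^2$.

*Gaussian points.* Talagrand's inequality [15] states that a law with relative entropy $\mathcal H$ with respect to the standard Gaussian law can be coupled with it at expected squared distance at most $2\mathcal H$. By Proposition 9, a standard Gaussian matrix $M$ can therefore be coupled with a planted matrix $M'$, together with its variables $W,\xi_i,z_i$, so that $\mathbb E\|M-M'\|_F^2=o(d)$. Since $g$ is 1-Lipschitz and $g(\xi_i)=0$, the rows of $M$ satisfy

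$$
\mathbb E\sum_ig(W^ta_i)^2\le2\beta^2n+o(d). \tag{12}
$$

Call a matrix in $\mathcal W$ *flat* if all its entries are at most $d^{-2/5}$ in absolute value. The planted $W$ is uniform, so it is flat with high probability. Let $\mathcal E$ be a $\beta$-net of the flat matrices in the Frobenius norm, consisting of flat matrices, with $|\mathcal E|\le(c/\beta)^{kd}$.

Let $\tilde g$ be a smooth 1-Lipschitz function with $|\tilde g-g|\le\beta$ and with bounded second and third derivatives. Put

$$
\Phi(M)=\min_{W\in\mathcal E}\sum_i\tilde g(W^ta_i)^2 .
$$

When the planted $W$ is flat,

$$
\Phi(M)^{1/2}\le\Big(\sum_ig(W^ta_i)^2\Big)^{1/2}+\beta\sqrt n+\beta\|M\|.
$$

In all cases $\Phi(M)\le c(\|M\|^2+d)$, so the remaining event contributes $o(d)$ to the expectation, by the Cauchy–Schwarz inequality. With (12), this gives

$$
\mathbb E\,\Phi(M)\le c\beta^2d+o(d), \tag{13}
$$

where $c$ depends only on $k$.

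*General points.* Define

$$
\Psi(M)=-\frac1\gamma\log\sum_{W\in\mathcal E}\exp\Big(-\gamma\sum_i\tilde g(W^ta_i)^2\Big),
$$

with $\gamma=\gamma(\beta,k)$ so large that $\Phi-\beta^2d\le\Psi\le\Phi$. Replace the Gaussian entries of $M$, one at a time, by entries with the law in (R).

Let $\langle\cdot\rangle$ now denote the average on $\mathcal E$ with the weights in $\Psi$, and let $\langle\cdot\rangle_i$ be the average formed without row $i$. Write $\tilde g_i=\tilde g(W^ta_i)$. By flatness, the $q$th derivative of $\tilde g_i^2$ with respect to an entry $M_{ir}$ is at most $cd^{-2q/5}(1+|\tilde g_i|)$ in absolute value, for $q=1,2,3$. Hence

$$
\Big|\frac{\partial^3\Psi}{\partial M_{ir}^3}\Big|\le cd^{-6/5}\big\langle(1+|\tilde g_i|)^3\big\rangle\le cd^{-6/5}\big\langle(1+|\tilde g_i|)^3\big\rangle_i .
$$

The second inequality holds because $\langle\cdot\rangle$ is obtained from $\langle\cdot\rangle_i$ by a weight that decreases in $|\tilde g_i|$.

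Let $a_i^0$ be $a_i$ with its $r$th entry set to zero. Then $|\tilde g_i|\le c+|M_{ir}|+\|W^ta_i^0\|$. The average $\langle\cdot\rangle_i$ is independent of row $i$, so $\langle\|W^ta_i^0\|^3\rangle_i$ has bounded expectation and is independent of the entry being replaced.

Expand $\Psi$ to second order around $M_{ir}=0$. The first two moments of the two laws agree, so one replacement changes $\mathbb E\Psi$ by $O(d^{-6/5})$. All $nd$ replacements change it by $O(d^{4/5})$. Thus (13) holds under (R), with $c+1$ in place of $c$.

Finally, $g^2\le2\tilde g^2+2\beta^2$, and $\beta$ is arbitrary. □

### 5.2. Exact solutions

The approximate solution depends on the data, so its correction requires an estimate that holds for all submatrices at once.

**Lemma 11.** *Assume* (R), *let $n\le kd$ and fix $\kappa>0$. There are constants $c_1,\sigma>0$ such that, with high probability, $\|M\|\le c_1\sqrt d$ and*

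$$
\|Bu-s\mathbf 1\|>\sigma\sqrt d
$$

*for every submatrix $B$ of $M$ or $M^t$ with at least $\kappa d$ more rows than columns, every unit vector $u$ and every $s\in\{0,\tau\}$.*

**Proof.** Choose $c_1\ge1$ for the norm bound, and let $\sigma<1$. Suppose that $B$ has $r$ rows and $q$ columns. For a fixed unit vector $u$, the coordinates of $Bu$ are independent and have uniformly bounded densities, by [18]. Since $r\ge\kappa d$, inequality (1) gives

$$
\mathbb P\big(\|Bu-s\mathbf 1\|\le2\sigma\sqrt d\big)\le(c\sigma)^r .
$$

When $\|M\|\le c_1\sqrt d$, it suffices to exclude these events for $u$ in a $(\sigma/c_1)$-net of the sphere. Such a net can be taken with at most $(3c_1/\sigma)^q$ elements. There are at most $2^{n+d+2}$ choices of $B$ and $s$. The total probability is therefore at most $c^d\sigma^{\kappa d}$, with $c$ independent of $\sigma$. This tends to zero if $\sigma$ is small enough. □

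**Proof of Theorem 2.** Put $d'=\lfloor(1-\varepsilon/2)d\rfloor$ and $\kappa=\varepsilon/8$. For large $d$ one has $n\le(1-\varepsilon/3)kd'$. Let $c_1$ and $\sigma$ be given by Lemma 11, and fix a small $\beta\in(0,\sigma/2]$.

Apply Proposition 10 to the first $d'$ coordinates of the points, and let $w_1,\dots,w_k$ be the columns of $WR^{1/2}$ for a minimizing $W$. Padded with zeros, these are unit vectors of $\mathbb R^d$. With high probability the conclusions of Lemma 11 hold and the residuals

$$
r_i=\max_la_i^tw_l-\tau
$$

satisfy $\|r\|\le\beta\sqrt d$. Assume this from now on.

Assign each index $i$ to one part $P_j$ for which $w_j$ attains the maximum. Fix $j$ and put

$$
v_i=\max_la_i^tw_l-a_i^tw_j .
$$

Then $v\ge0$, $v_i=0$ on $P_j$, and $a_i^tw_j-\tau=r_i-v_i$.

*Few points are near the $j$th hyperplane.* Let $\mu=\sigma/(2\sqrt k)$ and $T=\{i\mid v_i\le\mu\}$, so that $P_j\subseteq T$. One has

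$$
\Big(\sum_{i\in T}(a_i^tw_j-\tau)^2\Big)^{1/2}\le\beta\sqrt d+\mu\sqrt n\le\sigma\sqrt d .
$$

Lemma 11, applied to the rows in $T$ and the first $d'$ columns, gives $|T|<d'+\kappa d$. In particular $|P_j|\le d$.

*The hyperplane can be corrected.* It suffices to find $y\in\mathbb R^d$ such that $\ell_j(a)=a^t(w_j+y)-\tau$ vanishes on $P_j$ and is at most $-\beta$ at the other points. Let $r_i'=r_i$ on $P_j$ and $r_i'=r_i+\beta$ elsewhere. The requirement is the linear system

$$
(My)_i=v_i-r_i'\quad(i\in P_j),\qquad(My)_i\le v_i-r_i'\quad(i\notin P_j). \tag{14}
$$

Note that $\|r'\|\le\Delta:=\beta(1+\sqrt k)\sqrt d$.

Suppose that (14) is infeasible. By Farkas' lemma there is a unit vector $\lambda\in\mathbb R^n$ with

$$
M^t\lambda=0,\qquad\lambda_i\ge0\quad(i\notin P_j),\qquad\lambda^tv<\lambda^tr'\le\Delta .
$$

Every term $\lambda_iv_i$ is nonnegative, so $\sum_{i\notin T}\lambda_i\le\Delta/\mu$. Enlarge $T$ to a set $T'$ by adding the indices with $\lambda_i>\Delta/(\mu\kappa d)$. At most $\kappa d$ indices are added, and hence

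$$
|T'|\le d'+2\kappa d\le d-\kappa d .
$$

The remaining coordinates satisfy

$$
\sum_{i\notin T'}\lambda_i^2\le\frac{\Delta^2}{\mu^2\kappa d}=\zeta^2,\qquad\zeta=\frac{\beta(1+\sqrt k)}{\mu\sqrt\kappa}.
$$

The constants $c_1,\sigma,\mu,\kappa$ do not depend on $\beta$, so $\beta$ can be chosen from the start to make $\zeta<\min\{1/2,\sigma/(2c_1)\}$. Apply Lemma 11 to the columns of $M^t$ indexed by $T'$. Since $M^t\lambda=0$,

$$
\frac\sigma2\sqrt d\le\Big\|\sum_{i\in T'}\lambda_ia_i\Big\|=\Big\|\sum_{i\notin T'}\lambda_ia_i\Big\|\le c_1\zeta\sqrt d<\frac\sigma2\sqrt d,
$$

a contradiction. Hence (14) is feasible for every $j$, and the partition is facial. □

## 6. Conclusion and future work

For every fixed $k$, and for points satisfying (R) in high dimension, the maximum of $k$ affine functions interpolates arbitrary labels up to $(1-o(1))km$ points, and this is best possible to first order. The same holds for sums of $k-1$ hinges and for ReLU networks with one hidden layer of width $k$. The pattern of zero values in Tables 1 and 2 of [3] agrees with this threshold. Below it, a perfect fit carries no evidence that the labels come from a piecewise linear function.

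The proof does not treat the critical window $n=km-o(m)$. In particular, it does not decide whether $kd$ Gaussian points can usually be partitioned into exactly $k$ facets. Its constants depend on $k$, so a number of pieces that grows with the dimension requires further estimates.

The main computational question is also left open. A global method such as that of [3] will find the perfect fit, but its worst-case bound is exponential when $n$ is proportional to $m$. It would be of interest to know whether a polynomial algorithm can reach the threshold, or whether the gap between local and global methods observed in [3] persists for all efficient methods.
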